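# Diffeomorphic Markov chain Monte Carlo for hierarchical models: polynomial-time preconditioning without convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that hierarchical targets of bounded depth can be flattened in polynomial time. The target is a product of closed-form factors of bounded nesting height, and the quantities appearing in its formulas are assumed to have a moment of some order $\beta>0$. Heavy tails, funnels, poles, hard constraints and multiple modes are allowed. A deterministic algorithm computes $n$ bits of the normalising constant, and a diffeomorphism that pulls the target back to within $2^{-n}$ of the uniform law on a ball. Its running time is polynomial in the size of the model, in $n$ and $1/\beta$, and in the logarithms of the moment bound and of a lower bound on the normalising constant. The degree of the polynomial depends on the depth and height, and is large.

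Under a boundedness and moment assumption on the reparametrised factors, the resulting Diffeomorphic Contraction Sampler is uniformly ergodic at a rate that does not depend on the target. This applies, for arbitrary data, to the schools model with any number of schools, the horseshoe normal means model, and logistic mixed models with Cauchy priors and a bounded number of fixed effects. The restriction on depth is sharp: integration is #P-hard on every subgraph-closed class of interaction graphs of unbounded depth. The main tool is an exponentially accurate approximation of semialgebraic functions by piecewise rational functions of polynomial size.

*2020 Mathematics Subject Classification.* 65C05, 60J22, 14P10, 68Q25.

## 1. Introduction

Posteriors of hierarchical models combine high dimension, heavy tails and funnel geometry, and few samplers come with guarantees for them. Brešar and Mijatović [4] proposed the Diffeomorphic Contraction Sampler (DCS), which moves a target $\pi$ from $\mathbb R^d$ to a Euclidean ball and samples there. They prove uniform ergodicity for continuous positive targets with $\pi(x)=O(|x|^{-d-\beta})$. Their polynomial mixing bounds require, among other conditions, a log-concave pull-back. To approach this condition they tune an automorphism of the ball by variational inference, a step for which no guarantee is given.

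Their experiments show that the method works well on posteriors outside this theory. One is the eight schools model. With $J$ schools and Cauchy hyperpriors, its posterior is

$$\pi(\mu,\tau,\theta)\propto\frac{\mathbf 1\{\tau>0\}}{(1+\mu^2)(1+\tau^2)}\prod_{j=1}^J\frac1\tau\exp\Big(-\frac{(\theta_j-\mu)^2}{2\tau^2}-\frac{(y_j-\theta_j)^2}{2\sigma_j^2}\Big).\tag{1}$$

In the coordinate $\log\tau$, the density on $\theta_1=\dots=\theta_J=\mu$ is of order $\tau^{1-J}$ as $\tau\downarrow0$, so the tail condition fails. It also fails for a product of $d\ge2$ Cauchy densities, the default prior of [10].

This paper asks when a good preconditioning automorphism can provably be found in polynomial time. We answer in terms of the dependence structure of the model. The main contributions are (I)–(III).

**(I) Polynomial-time flattening and integration.** For hierarchical models of bounded depth and height that satisfy a moment assumption, we compute the normalising constant and a flattening diffeomorphism to accuracy $2^{-n}$ (Theorem 3.2). The cost is polynomial in $n$, in the size of the model and in the parameters of the assumption. No convexity, warm start or assumption on how the data were generated is needed.

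**(II) Uniform ergodicity at a target-independent rate.** Suppose that a known reparametrisation makes the factors bounded and satisfies a similar moment assumption. Then the pull-back density can be made at most $1+2^{-n}$ everywhere (Theorem 3.4). From every starting point, DCS is then within $2^{-n}$ of the target after one step with the independence kernel. With Hit-and-Run and $n$ of order $d\log d$, it mixes in $O(d^3\log d)$ steps. This covers (1) and a broad family of multilevel models (Corollary 4.1).

**(III) Sharpness.** Among classes of interaction graphs closed under taking subgraphs, those of bounded depth are the only ones that admit polynomial-time sampling, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 3.6).

The algorithm integrates out variables from the leaves of the hierarchy upwards. The difficulty is to represent the intermediate integrals. A grid with spacing $2^{-n}$ is too large. Symbolic integration produces algebraic functions, and a product of $J$ of these, one for each group, can have degree $2^J$. Rational functions do not have this defect, since their degrees add under multiplication. We show that a bounded semialgebraic function of boundedly many variables is uniformly within $2^{-n}$ of a piecewise rational function computable in polynomial time (Proposition A.3).

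Section 2 defines the models and the sampler. Section 3 states the results and discusses earlier work. Section 4 gives examples and Section 5 concludes. The proofs are in Appendices A and B.

## 2. Hierarchical targets and the diffeomorphic framework

### 2.1. Formulas

A *formula* is a finite tree whose leaves are variables or rational constants. Every other node is a sum or product of any number of arguments, or one of the functions

$$e^y,\qquad (1+e^{-y})^{-1},\qquad 1/y,\qquad \log|y|,\qquad \mathbf 1\{y>0\}.$$

The last three are called *singular*. A formula takes the value $0$ wherever the argument of a singular node vanishes. Its *height* is the height of the tree.

The *range* $R_f(x)\in[1,\infty]$ of a formula $f$ is the maximum of $1$, the absolute values of all nodes at $x$, and the reciprocals of the absolute values of the arguments of singular nodes. It is infinite if such an argument vanishes. Informally, $R_f(x)\le2^L$ says that evaluating $f(x)$ causes no overflow at threshold $2^L$.

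### 2.2. Hierarchical models

Consider a rooted forest on $\{1,\dots,d\}$, and let $[v]$ consist of the vertex $v$ and its ancestors. The *depth* of the forest is $\max_v|[v]|$.

A *$(D,H)$-model* on $\mathbb R^d$ or $(0,1)^d$ is a forest of depth at most $D$ together with a product $\prod_{i=1}^Nf_i$ of non-negative formulas of height at most $H$. The variables of each $f_i$ must lie in a single set $[v]$. The *size* $s\ge d$ of the model is the bit length of this description, data included. Its range is

$$R(x):=\max\{|x_1|,\dots,|x_d|,R_{f_1}(x),\dots,R_{f_N}(x)\}.$$

The numbers of children and of factors are unrestricted. For example, (1) has depth $3$ for every $J$, with forest $\mu\to\tau\to\theta_j$.

### 2.3. The sampler

Let $B$ be the open unit ball in $\mathbb R^d$ and $U$ the uniform law on $B$. Let $F_j$ be the distribution function with density proportional to $(1-t^2)^{(d-j)/2}$ on $(-1,1)$. The map

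$$\Psi(y)_j:=F_j\Big(y_j\big/\sqrt{1-y_1^2-\dots-y_{j-1}^2}\Big)$$

is a diffeomorphism $B\to(0,1)^d$ that carries $U$ to Lebesgue measure. As in [4], we compose a fixed map that handles the tails with a preconditioner:

$$T:=T_0\circ\mathcal T\circ\Psi.\tag{2}$$

Here $T_0$ is a diffeomorphism from $(0,1)^d$ onto the state space, and $\mathcal T$ is a $C^1$-diffeomorphism of $[0,1]^d$. Write $\nu$ for the target law and $p$ for the density of its pull-back under $T$, taken with respect to $U$.

> **Algorithm (DCS)** [4], with the map (2).
>
> 1. Given $X_t$, set $y=T^{-1}(X_t)$.
> 2. Draw $Y$ from $Q(y,\cdot)$, where the kernel $Q$ preserves $p\,dU$.
> 3. Set $X_{t+1}=T(Y)$.

In (DCS-IS), $Q$ is the Metropolis kernel with proposal $U$, which always accepts if $p(y)=0$. In (DCS-HnR), $Q$ picks a uniform direction and samples from $p$ on the chord through $y$. It stays at $y$ if the chord has no mass.

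## 3. Complexity and convergence theory

Running times refer to Turing machines. Throughout, $D$ and $H$ are fixed, and the degrees of all polynomial bounds may depend on them.

### 3.1. Integration and flattening in polynomial time

The algebraic core needs no moment assumption. A semialgebraic function is specified by a Boolean combination of polynomial inequalities describing its graph. Polynomials have rational coefficients and are stored densely.

**Theorem 3.1** (Hierarchical integration). *Let a forest of depth at most $D$ be given, together with semialgebraic functions $w_1,\dots,w_N$ with values in $[0,1]$, each defined on a cube $[0,1]^{[v]}$. Then $\int_{[0,1]^d}\prod_iw_i$ can be computed deterministically to within $2^{-n}$, in time polynomial in $n$ and the size of the input.*

For a model $\pi$ on $\mathbb R^d$, put $Z:=\int\pi$ and $\nu(dx):=\pi(x)dx/Z$. The positive integers $1/\beta$ and $b$ in the following assumption are supplied to the algorithm.

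**(M-$\beta$): Moments.** $\quad Z\ge2^{-b}\quad$ and $\quad\displaystyle\int_{\mathbb R^d}R(x)^\beta\pi(x)\,dx\le2^b$.

We call $\mathcal T$ *efficient* if $\mathcal T$, $\mathcal T^{-1}$ and the Jacobian of $\mathcal T$ can be evaluated to within $2^{-m}$, at any point given by its binary digits, in time polynomial in $s,b,1/\beta,n$ and $m$. One deterministic algorithm must serve all models, and the time includes all preprocessing.

**Theorem 3.2** (Flattening). *Let $\pi$ be a $(D,H)$-model on $\mathbb R^d$ satisfying (M-$\beta$), and let $n\in\mathbb N$. Let $T_0$ apply $z\mapsto(1-z)^{-1}-z^{-1}$ to each coordinate.*

*(a) The constant $Z$ can be computed deterministically with relative error $2^{-n}$, in time polynomial in $s,b,1/\beta$ and $n$.*

*(b) There is an efficient $\mathcal T$ such that the diffeomorphism $T:B\to\mathbb R^d$ in (2) satisfies*

$$\|U\circ T^{-1}-\nu\|_{\rm TV}\le2^{-n}.$$

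**Remark 3.3.** The moment bound and $1/Z$ enter only through their logarithms. The target may therefore have exponentially narrow modes at exponentially large distances. Assumption (M-$\beta$) concerns the formula as written: it fails, for instance, if a node exponentiates a variable whose law under $\nu$ is Cauchy. The algorithm reads the formula, and smoothness would not be a substitute for this. Integrating smooth polynomial-time computable functions is #P-hard already in one dimension [9].

### 3.2. Uniform ergodicity

A total variation bound says nothing about a chain started in a region of tiny probability. To control all starting points we assume that $T_0$ makes each factor bounded.

**(B-$\beta$): Bounded factors.** The pull-back of $\nu$ under $T_0$ has a density proportional to a $(D,H)$-model $w=\prod_iw_i$ on $(0,1)^d$, of size $s$ and range $R$, such that

$$0\le w_i\le1,\qquad\int_{(0,1)^d}w\ge2^{-b},\qquad\int_{(0,1)^d}R^\beta\le2^b.$$

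Without preconditioning, this gives only $p\le2^b$ and a mixing bound exponential in $b$. In the examples, $b$ grows at least linearly with the number of observations.

**Theorem 3.4** (Uniform ergodicity). *Assume (B-$\beta$) and let $n\in\mathbb N$. Then $\int w$ can be computed with relative error $2^{-n}$ in time polynomial in $s,b,1/\beta,n$, and there is an efficient $\mathcal T$ for which*

$$p\le1+2^{-n}\quad\text{on }B.\tag{3}$$

*For every starting point $x$ and every $t\in\mathbb N$, the following bounds hold.*

*(a) (DCS-IS) $\ \|\mathbb P_x(X_t\in\cdot)-\nu\|_{\rm TV}\le2^{-nt}$.*

*(b) (DCS-HnR) If $d\ge2$ and $n\ge Cd\log d$, then $\|\mathbb P_x(X_t\in\cdot)-\nu\|_{\rm TV}\le2^{-\lfloor t/t_0\rfloor}$ for some $t_0\le Cd^3\log d$. Here $C$ is an absolute constant.*

**Remark 3.5.** The proof also gives a rejection sampler, which returns exact independent draws from $\nu$ after at most $1+2^{-n}$ evaluations of $w$ on average. Part (b) has the same power of $d$ as the cold-start bound in [4, Theorem 3.6(c)]. It needs neither log-concavity nor a condition on the starting point.

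### 3.3. Bounded depth is necessary

The *interaction graph* of a model joins two variables whenever they occur in a common factor.

**Theorem 3.6** (Dichotomy). *Let $\mathcal G$ be a class of finite graphs closed under taking subgraphs.*

*(a) Suppose that some path does not belong to $\mathcal G$. Then there is a $D$ such that every product of formulas with interaction graph in $\mathcal G$ admits a forest of depth at most $D$, computable in polynomial time. Theorems 3.2 and 3.4 therefore apply under their remaining assumptions.*

*(b) Suppose that $\mathcal G$ contains all paths. Consider models on the cube with interaction graph in $\mathcal G$ and height at most a suitable absolute constant, which satisfy the inequalities in (B-$\beta$) with $\beta=1/2$ and $b$ polynomial in $s$. Computing $\int w$ with relative error $2^{-n}$, for $n$ given in unary, is #P-hard. A polynomial-time sampler with total variation error $1/4$ would imply $\mathrm{NP}=\mathrm{RP}$.*

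### 3.4. Related literature

Uniformly ergodic samplers based on compactification were introduced in [22, 11, 4]. Milinanni, Farghly and Yang [15] prove polynomial mixing of the spherical samplers for $\kappa$-concave targets, under regularity assumptions and from a warm start. Such targets are unimodal. Transport maps were used as preconditioners in [19]. Our $\mathcal T$ is the inverse of a Rosenblatt map [20], whose existence is classical. The contribution here is its computation in polynomial time.

For two-level models, Ascolani and Zanella [1] prove dimension-free mixing of Gibbs samplers as the number of groups grows. They assume randomly generated data, asymptotic regularity of the posterior and a suitable initial law. Nested Laplace approximations [21] exploit similar structure, but do not have arbitrary prescribed accuracy. These methods are much cheaper than ours when they apply. Our bounds are non-asymptotic and hold for each data set.

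The closest complexity results concern weighted model integration. Zeng, Morettin, Yan, Vergari and Van den Broeck [23] study piecewise polynomial weights with linear constraints, for which message passing is tractable on trees of small diameter. They prove hardness for long trees by reduction from subset sum, and Theorem 3.6(b) adapts that idea. Linear constraints keep messages piecewise polynomial, a property lost in our setting. Our depth is the tree-depth of [16].

The case $d=D$ of Theorem 3.1 includes volumes of semialgebraic subsets of a cube of fixed dimension. Lairez, Mezzarobba and Safey El Din [12] compute the volume of a fixed compact semialgebraic set in time nearly linear in the number of digits. Our bound is worse in the precision, but is jointly polynomial in the precision and the description of the set.

Proposition A.3 is in the spirit of Newman's approximation of $|x|$ [17] and the cellular parametrisations of Binyamini and Novikov [3]. Its proof draws on two classical devices: identifying a root by the derivatives of the polynomial at that root [7], and extracting a root from a weighted sum over all roots [8].

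## 4. Examples: multilevel models with heavy tails

Consider a forest of depth at most $D$. Let the variables $\xi_v$ be independent, each standard Gaussian or Student-$t$. Each parameter is either real or positive, with prior given respectively by

$$x_v=m_v+s_v\xi_v\qquad\text{or}\qquad x_v=s_v|\xi_v|.\tag{4}$$

Here $m_v$ is an affine function of the strict ancestors of $v$. The scale $s_v$ is a positive constant times a product of distinct positive strict ancestors.

Each observation has a predictor that is an affine function of the parameters in one set $[v]$. The observation is either Gaussian or Student-$t$ with this location and a known scale, or Bernoulli with this logit. All constants and data are rational. Let the integer $M\ge2$ bound their absolute values, as well as the reciprocals of the observation scales and of the degrees of freedom.

**Corollary 4.1.** *For every such model and every data set, the posterior satisfies (B-$\beta$) with an explicit $T_0$. The height depends only on $D$, and $s,b,1/\beta$ are polynomial in $M$ and the bit length of the specification. Hence Theorem 3.4 applies with running time polynomial in these two quantities and $n$.*

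The class includes the following models.

- The schools model (1), with Gaussian or Student-$t$ effects and errors ($D=3$).
- The horseshoe normal means model [5] with known noise variance, whose forest is $\tau\to\lambda_j\to\theta_j$ ($D=3$).
- Logistic regression with a fixed number $q$ of coefficients under independent Cauchy priors, and any number of random intercepts with a half-Cauchy scale ($D=q+2$). The data may be separable.

## 5. Conclusion

For hierarchical models of bounded depth and height, under (M-$\beta$) or (B-$\beta$), the preconditioning problem raised by [4] can be solved in polynomial time. This is a complexity result: the algorithm applies quantifier elimination repeatedly, and we do not propose it as a practical replacement for variational inference. It remains open whether a small variational family can achieve (3), and whether the depth restriction can be relaxed for typical data.

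## Appendix A. Proofs

### A.1. Algebraic preliminaries

We use the following standard fact [6, 2].

**(RAG)** For a bounded number of variables, the following operations take polynomial time: computing resultants; eliminating quantifiers; listing the sign vectors realised by a finite family of polynomials; and constructing a cylindrical algebraic decomposition adapted to finitely many semialgebraic sets, with quantifier-free descriptions of its cells.

Below, the number $k$ of variables is bounded in terms of $D$. A *piecewise rational* (PR) function consists of a finite semialgebraic partition $(\Omega_j)$ of its domain and fractions $p_j/q_j$, where $q_j$ has no zero on $\Omega_j$.

**Lemma A.1.** *The sum and product of any number of PR functions of the same $k$ variables are PR, and are computable in time polynomial in their total size. The same holds for composition with a univariate PR function and for substitution of rational values.*

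*Proof.* List the realised sign vectors of all polynomials describing the pieces. Each vector selects one fraction from each function. When these fractions are added or multiplied, degrees at most add and bit lengths stay polynomial. For a composition, refine each piece according to the piece of the outer function that contains $p_j/q_j$, then substitute and clear denominators. Substitution of rational values is immediate. ∎

In particular, a PR function can be clipped to $[0,1]$. In Sections A.2 and A.3, the letter $n$ denotes a degree bound and $L$ denotes the precision.

### A.2. Rational approximation of semialgebraic functions

Thom's lemma distinguishes real roots by the signs of derivatives. We need a quantitative version that also separates a root from nearby complex roots.

**Lemma A.2.** *Let $\zeta,\zeta'\in\mathbb C$ be roots of a non-zero polynomial $Q$, with $0<|\zeta'-\zeta|\le1$. Then for some $1\le l<\deg Q$,*

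$$|Q^{(l)}(\zeta')-Q^{(l)}(\zeta)|\ge\tfrac14\max\{|Q^{(l)}(\zeta)|,|Q'(\zeta)|\}.$$

*Proof.* Put $h=\zeta'-\zeta$ and $a_j=h^jQ^{(j)}(\zeta)$. Choose $l\ge0$ so that $|a_{l+1}|=A:=\max_{j\ge1}|a_j|>0$. Taylor's formula gives

$$|h|^l\,|Q^{(l)}(\zeta')-Q^{(l)}(\zeta)|=\Big|\sum_{r\ge1}\frac{a_{l+r}}{r!}\Big|\ge\big(1-(e-2)\big)A>\frac A4.$$

The left side vanishes for $l=0$, so $l\ge1$. Now use $A\ge\max\{|a_l|,|a_1|\}$ and $|h|^{1-l}\ge1$. ∎

**Proposition A.3.** *Given a semialgebraic $f:[0,1]^k\to[0,1]$ and $L\in\mathbb N$, one can compute a PR function $g$ with $\sup|f-g|\le2^{-L}$, in time polynomial in $L$ and the size of $f$.*

*Proof.* We construct a list of fractions such that, for every $u$, some member is defined at $u$ and lies within $2^{-L}$ of $f(u)$. This suffices. By (RAG) we can compute the set on which each member has this property, and at each point we use the first member that does.

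Fix $u$ and put $\xi=f(u)$. Steps 1–3 find a suitable fraction, and Step 4 shows that all fractions arising in this way can be listed.

*Step 1: a nearby well-conditioned root.* Some polynomial in the description of the graph vanishes at $(u,\xi)$ without vanishing identically in the last variable. Otherwise all signs would be constant near $\xi$, and the fibre of the graph would contain an interval. Fix $u$ in this polynomial and divide by a coefficient of largest modulus. The result is a polynomial $P(x)$ with $P(\xi)=0$, whose largest coefficient has modulus $1$. Let $n$ bound the degrees in the input.

Put $a_l=|P^{(l)}(\xi)|$. Expanding $P$ at $\xi$ gives $1\le\sum_la_l2^l/l!$, so $\max_la_l\ge1/8$.

For $j=0,\dots,2n$, let $r_j=2^{-L}4^{-j}$, and let $m(j)\in\{1,\dots,n\}$ maximise $a_mr_j^m$. The sequence $m(j)$ is non-increasing, so it takes some value $m$ at three consecutive indices. Let $r$ be the middle radius. Maximality at $4r$ and at $r/4$ gives

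$$a_lr^{l-m}\le4^{m-l}a_m\quad(l>m),\qquad a_{m-1}\le a_mr/4.$$

The second inequality also holds for $m=1$, since $a_0=0$. For $|x-\xi|\le r$ it follows that

$$|P^{(m)}(x)-P^{(m)}(\xi)|\le(e^{1/4}-1)a_m\le a_m/2.$$

Hence $Q:=P^{(m-1)}$ has a real root $\zeta$ with

$$|\zeta-\xi|\le2^{-L-1},\qquad|Q'(\zeta)|\ge a_m/2\ge r^n/16\ge\delta:=2^{-n(L+4n)-4}.\tag{5}$$

Here we used $a_m\ge a_mr^m\ge r^n\max_la_l$. Moreover, $\zeta\in[-1,2]$, and all derivatives of $Q$ at $\zeta$ have modulus at most $\Delta:=(n+1)!\,2^n$.

*Step 2: a signature that isolates the root.* For $y\in[-\Delta,\Delta]$, let $\sigma(y)$ be the largest number $2^j\delta$, with integer $j\ge0$, that does not exceed $\max\{|y|,\delta\}$. Let $c(y)$ be $y$ rounded down to a multiple of $\sigma(y)/32$. The pair $(\sigma,c)$ is a step function with $O(\log(\Delta/\delta))$ rational breakpoints.

For $1\le l\le n$, let $(\sigma_l,c_l)$ be its value at $Q^{(l)}(\zeta)$, and put $c_0=\lfloor8\zeta\rfloor/8$. We call these numbers the *signature*. Define

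$$G_0(x)=8(x-c_0),\qquad G_l(x)=32\big(Q^{(l)}(x)-c_l\big)/\sigma_l\quad(1\le l\le n).$$

Then $|G_l(\zeta)|\le1$ for all $l$. Every other complex root $\zeta'$ of $Q$ satisfies $|G_l(\zeta')|\ge7$ for some $l$. If $|\zeta'-\zeta|>1$, take $l=0$. Otherwise, Lemma A.2 and (5) give an $l\ge1$ with $|Q^{(l)}(\zeta')-Q^{(l)}(\zeta)|\ge\sigma_l/4$.

*Step 3: a symmetric function that selects the root.* Let $\zeta_1=\zeta,\zeta_2,\dots$ be the roots of $Q$, listed with multiplicity. The root $\zeta$ is simple by (5).

There are at most $K:=n(n+1)$ numbers $|G_l(\zeta_j)|$. Hence some $\rho\in\{2+i/K:0\le i\le K\}$ is at distance at least $1/(2K)$ from all of them. Put $\gamma=1/(6K)$ and $\eta=2^{-L}/(8(n+1))$. Let $\ell$ be the least positive integer with $(1+\gamma)^{1-\ell}\le\eta$, so that $\ell$ is polynomial in $n$ and $L$. Set

$$E(x)=\prod_{l=0}^n\Big(1+\big(G_l(x)/\rho\big)^\ell\Big).$$

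Each number $z=G_l(\zeta_j)/\rho$ is of one of two kinds:

- $|z|\le1-\gamma$, in which case $|z^\ell|\le\eta$;
- $|z|\ge1+\gamma$, in which case $|1+z^\ell|\ge|z|^\ell/2\ge|z|/(2\eta)$.

At $\zeta$ all are of the first kind, so $|G_0(\zeta)/E(\zeta)-G_0(\zeta)|\le4(n+1)\eta$.

At any other root $\zeta_j$, at least one is of the second kind. The factors of the first kind have product of modulus at least $1/2$, and each factor of the second kind has modulus at least $1$. Use the factor $l=0$ if it is of the second kind, and use $|G_0(\zeta_j)|\le3$ otherwise. In both cases $|G_0(\zeta_j)/E(\zeta_j)|\le12\eta$.

Since $\zeta=c_0+G_0(\zeta)/8$, the number

$$V:=c_0+\frac18\sum_j\frac{G_0(\zeta_j)}{E(\zeta_j)}\tag{6}$$

satisfies $|V-\zeta|\le2n\eta\le2^{-L-2}$. By (5), $|V-f(u)|\le2^{-L}$.

*Step 4: enumeration.* The polynomial $Q$ is determined by four choices: an input polynomial, its actual degree at $u$, the index of the normalising coefficient, and $m$. There are polynomially many choices. Each defines a polynomial $Q(u,x)$ in $x$ whose coefficients are rational functions of $u$.

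For each choice, the signature at a point $(u,x)$ is determined by the signs of polynomially many polynomials in $k+1$ variables. By (RAG), all realised signatures can be listed in polynomial time. There are $K+1$ choices of $\rho$.

Fix all these choices. Clear the denominators in $u$, and compute the Sylvester resultant in $x$ of $Q$ and $E+\lambda G_0$, using their formal degrees. Write it as $q_0(u)+\lambda q_1(u)+\cdots$. At any $u$ for which the choices were made in Steps 1–3, it equals

$$\prod_j\big(E(\zeta_j)+\lambda G_0(\zeta_j)\big)$$

times a non-zero factor independent of $\lambda$. Thus $q_0(u)\ne0$, and (6) equals $c_0+q_1(u)/(8q_0(u))$. All degrees and bit lengths are polynomial, so these fractions form the required list. ∎

### A.3. Integration and proof of Theorem 3.1

**Proposition A.4.** *Given a PR function $g:[0,1]^{k+1}\to[0,1]$ and $L\in\mathbb N$, one can compute a PR function with values in $[0,1]$ that is uniformly within $2^{-L}$ of $u\mapsto\int_0^1g(u,x)\,dx$. The time is polynomial in $L$ and the size of $g$.*

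*Proof.* Let $g=p_j/q_j$ on $\Omega_j$, with all degrees at most $n$. Let $\Xi$ be the set of $(u,x)$ such that $x$ is the real part of a complex root of some $q_j(u,\cdot)\not\equiv0$. This set has finite fibres, and it is computable by (RAG).

Compute a cylindrical decomposition adapted to $\Xi$ and the $\Omega_j$. Apart from finitely many points in each fibre, the cube is a disjoint union of polynomially many bands

$$\{(u,x):u\in C,\ a(u)<x<b(u)\}.$$

Each band lies in one $\Omega_j$ and is disjoint from $\Xi$. So $q_j(u,\cdot)$ has no zero in the strip $a(u)<\operatorname{Re}x<b(u)$.

Fix a band and $u\in C$, and rescale $(a(u),b(u))$ to $(0,1)$. Let $x_0\in(0,1)$ and $r=\min\{x_0,1-x_0\}$. On the disc $|z-x_0|\le r/2$, factorisation of $q_j$ gives

$$2^{-n}\le|q_j(z)/q_j(x_0)|\le(3/2)^n.$$

On the real diameter of this disc we have $|p_j|\le|q_j|$. By Bernstein's inequality, the maximum of $|p_j|$ on the disc is at most $(1+\sqrt2)^n$ times its maximum on the diameter. Hence $|p_j/q_j|\le8^n$ on the disc. By Cauchy's estimates, the Taylor polynomial of degree $3n+L+2$ at $x_0$ is within $2^{-L-2}$ of $g$ for $|x-x_0|\le r/4$.

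Bisect each interval $[2^{-i-1},2^{-i}]$, $1\le i\le L+2$, and add the mirror images about $1/2$. Each resulting panel lies within $r/4$ of its midpoint $x_0$. The panels cover $(0,1)$ except for a set of length $2^{-L-2}$. Integrate the Taylor polynomials over their panels, add the results and undo the rescaling. This approximates the integral over the band to within $(b(u)-a(u))2^{-L-1}$.

The approximation is a rational expression of polynomial size in $(u,a(u),b(u))$. By (RAG), it is a semialgebraic function of $u$, computable in polynomial time. Clip it to $[0,1]$, extend it by zero outside $C$, and apply Proposition A.3 with error at most $2^{-L-1}$ divided by the number of bands. Finally, sum over the bands using Lemma A.1, and clip again. The lengths of the bands above $u$ sum to $1$, so the total error is at most $2^{-L}$. ∎

*Proof of Theorem 3.1.* Assign each factor to a vertex $v$ such that $[v]$ contains its variables. Define the messages

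$$M_v=\int_0^1\ \prod_{i\text{ assigned to }v}w_i\ \prod_{c\text{ child of }v}M_c\ dz_v.$$

The message $M_v$ takes values in $[0,1]$ and depends on at most $D-1$ variables. The required integral is the product of the messages at the roots.

Replace each $w_i$ by a PR function with values in $[0,1]$ and error $2^{-L}$, using Proposition A.3. Then compute the messages from the leaves upwards by Lemma A.1 and Proposition A.4. For numbers in $[0,1]$ we have $|\prod a_i-\prod a_i'|\le\sum|a_i-a_i'|$. The final error is therefore at most $(N+d)2^{-L}$.

The work at each level is polynomial in $L$, the input size and the total size of the messages from the level below. There are at most $D$ levels, so the total work is polynomial. ∎

### A.4. From formulas to smooth factors

From now on, "poly" denotes a computable polynomial bound in the size and parameters of the input. Call a function $g$ on $[0,1]^k$ *regular* if it is $C^1$, satisfies $|g|+|\nabla g|\le2^{\rm poly}$, and has PR approximations with uniform error $2^{-m}$ that are computable in time polynomial in the input and $m$.

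**Lemma A.5.** *Let $f$ be a formula of bounded height on $[0,1]^k$, and let $K=2^L$, where $L\in\mathbb N$ counts as a parameter. There is a regular function $\chi$ with values in $[0,1]$ such that $\chi f$ is regular,*

$$\chi=1\ \text{ on }\{R_f\le K\},\qquad\chi=0\ \text{ on }\{R_f\ge2K\}.$$

*Proof.* Fix a $C^1$ piecewise cubic $\psi:\mathbb R\to[0,1]$ with rational coefficients, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Modify the formula in two ways. Multiply each singular function by $1-\psi(4Ky)$, giving it the value $0$ at $y=0$. Replace $e^y$ by its tangent line for $y>L+1$.

Every modified unary function is $C^1$ on $\mathbb R$, has Lipschitz constant $2^{O(L)}$, and has modulus at most $1$ at $0$. The height is bounded, so the modified value $\hat g$ of each node, and its gradient, are bounded by $2^{\rm poly}$ on the cube. Put

$$\chi=\prod_{g}\psi(\hat g/K)\prod_a\big(1-\psi(2K\hat a)\big),$$

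where $g$ runs over all nodes and $a$ over the arguments of singular nodes.

Suppose that $R_f\le K$ or $\chi>0$ at a point. Induction from the leaves shows that no modification is active there, so $\hat g=g$ for every node. This proves the two displayed properties, and also that $\chi f=\chi\hat f$ everywhere.

It remains to construct the approximations. On an interval $[-2^{\rm poly},2^{\rm poly}]$, each modified unary function has a PR approximation with error $2^{-m}$, computable in polynomial time:

- The modified reciprocal and indicator are already PR.
- For the logarithm, use Taylor polynomials on the polynomially many dyadic intervals that meet $\{|y|\ge1/(4K)\}$.
- For the exponential, use $0$ below $-m$, a Taylor polynomial on $[-m,L+1]$, and a linear function with rounded coefficients above $L+1$.
- For the logistic function, use constants outside $[-m,m]$, and replace $e^{-y}$ by a Taylor polynomial inside.

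Combine these along the tree by Lemma A.1. Each level increases the size polynomially and multiplies errors by at most $2^{\rm poly}$. The expressions for $\chi$ and $\chi\hat f$ have boundedly many levels. ∎

### A.5. The automorphism

**Lemma A.6.** *Let $\tilde w=\prod_i\tilde w_i$, where each $\tilde w_i$ is regular, is bounded below by $2^{-\rm poly}$, and has its variables in one set $[v]$ of a forest of depth at most $D$. Then $\tilde Z=\int\tilde w$ is computable to $m$ bits in polynomial time. Moreover, an efficient $\mathcal T$ carries Lebesgue measure to the law with density $\tilde w/\tilde Z$.*

*Proof.* Choose a polynomial $P$ with $\tilde w\ge2^{-P}$ and $\tilde w+|\nabla\tilde w|\le2^P$. Define

$$I_j(z_1,\dots,z_j)=\int_{[0,z_j]\times[0,1]^{d-j}}\tilde w(z_1,\dots,z_{j-1},y)\,dy,\qquad S_j(z)=\frac{I_j(z_1,\dots,z_j)}{I_j(z_1,\dots,z_{j-1},1)}.$$

This is the Rosenblatt map. It is triangular and $C^1$, with $\partial_jS_j\ge2^{-2P}$ and $|\partial_iS_j|\le2^{2P+1}$. Each $S_j$ increases from $0$ to $1$ in $z_j$. So $S$ is a $C^1$-diffeomorphism of the cube, and its Jacobian telescopes to $\tilde w/\tilde Z$. By Cramer's rule, $\mathcal T:=S^{-1}$ has Lipschitz constant $2^{\rm poly}$.

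To evaluate $I_j$ at a rational point, rescale the factors to $[0,1]$ and replace them by clipped PR approximations. Substitute $z_1,\dots,z_{j-1}$, include the indicator of $[0,z_j]$ as a further factor, and apply Theorem 3.1. The denominators are at least $2^{-P}$, so this evaluates $S$ and $\tilde Z=I_1(1)$ in polynomial time.

Given $u$, bisection in the coordinates $1,\dots,d$ in turn finds a rational $z$ with $|S(z)-u|\le2^{-m}$. Then $|z-\mathcal T(u)|\le2^{{\rm poly}-m}$. The Jacobian of $\mathcal T$ at $u$ is $\tilde Z/\tilde w(\mathcal T(u))$. By the Lipschitz bounds, only polynomially many digits of a real argument are needed. ∎

### A.6. Proofs of Theorems 3.2 and 3.4

*Proof of Theorem 3.2.* Substitute $x_v=(1-z_v)^{-1}-z_v^{-1}$ in the factors of $\pi$, and append the Jacobian factors $(1-z_v)^{-2}+z_v^{-2}$. This gives a model $w=\prod_{i=1}^Nw_i$ on the cube, with the same forest, bounded height and $\int w=Z$. Both $1/z_v$ and $1/(1-z_v)$ are at most $|x_v|+2$, so the range of $w$ is at most $18R(x)^2$.

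Apply Lemma A.5 to each $w_i$, and put $w^-=\prod_i\chi_iw_i$. Then $0\le w^-\le w$, with equality where $18R^2\le K$. By (M-$\beta$) and Markov's inequality,

$$\int(w-w^-)\le2^b(18/K)^{\beta/2}.$$

Let $\tilde w_i=\chi_iw_i+\eta$, where $\eta\in(0,1]$ is a power of $2$. Since $0\le\chi_iw_i\le2K$, we have $|\tilde w-w^-|\le N\eta(2K+1)^N$.

Polynomial values of $\log K$ and $\log(1/\eta)$ make both bounds at most $2^{-b-n-3}$. Hence $\|\tilde w-w\|_1\le2^{-n-2}Z$. It follows that $|\tilde Z/Z-1|\le2^{-n-2}$, and that the normalised laws are within $2^{-n-2}$ in total variation. Lemma A.6 gives (a) and (b). ∎

*Proof of Theorem 3.4.* Put $Z=\int w$ and $\varepsilon=2^{-n}$. This time we approximate from above, setting

$$\tilde w_i=\chi_iw_i+(1-\chi_i)+\eta.$$

Then $w_i\le\tilde w_i\le2$, $\tilde w_i\ge\eta$ and $\tilde w_i-w_i\le\mathbf 1\{R>K\}+\eta$. By (B-$\beta$),

$$0\le\tilde Z-Z\le N2^N(2^bK^{-\beta}+\eta)\le\varepsilon Z/2$$

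for polynomial values of $\log K$ and $\log(1/\eta)$. Lemma A.6 computes $\tilde Z$ and supplies $\mathcal T$. With $z=\mathcal T(\Psi(y))$,

$$p(y)=\frac{w(z)}{\tilde w(z)}\cdot\frac{\tilde Z}Z\le1+\varepsilon,$$

which is (3). Drawing $y$ from $U$ and accepting with probability $w(z)/\tilde w(z)$ gives the exact sampler of Remark 3.5.

(a) The acceptance probability of a proposal $y'$ is at least $p(y')/(1+\varepsilon)$. The kernel therefore dominates $(1+\varepsilon)^{-1}$ times its invariant law. Doeblin's argument gives the bound, as in [14].

(b) Let $Q_p$ and $Q_1$ be the Hit-and-Run kernels for $p$ and for the uniform density. On every chord, the average of $p$ is at most $1+\varepsilon$. Hence $Q_p(y,dy')\ge(1+\varepsilon)^{-1}p(y')Q_1(y,dy')$. With $\varphi=1-p/(1+\varepsilon)\in[0,1]$, this gives

$$\|Q_p(y,\cdot)-Q_1(y,\cdot)\|_{\rm TV}\le\int\varphi\,dQ_1(y,\cdot),\qquad\int\varphi\,dU\le\varepsilon.\tag{7}$$

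The density of $Q_1(y,\cdot)$ with respect to $U$ is $2/(d\,\lambda\,|y-y'|^{d-1})$, where $\lambda$ is the length of the chord through $y$ and $y'$. It is at most $\rho^{-d}$ when $|y-y'|\ge\rho$.

Write $y=|y|e$ with $|e|=1$. The chord in direction $\theta$ has length

$$2\big(1-|y|^2+\langle y,\theta\rangle^2\big)^{1/2}\ge2|\langle e,\theta\rangle|.$$

Also $\mathbb P(|\langle e,\theta\rangle|\le t)\le t\sqrt d$. Splitting according to whether $\lambda<2\sqrt\rho$, we obtain

$$Q_1\big(y,\{y':|y-y'|<\rho\}\big)\le\sqrt{d\rho}+\sqrt\rho\le2\sqrt{d\rho}.\tag{8}$$

We now use [13, Theorem 1.1] for the ball. It states that if an initial law has density at most $\Lambda$ with respect to $U$, outside a set to which it gives mass at most $\alpha/2$, then uniform Hit-and-Run is within $\alpha$ of $U$ after $O(d^2\log(\Lambda/\alpha))$ steps. Apply this to $Q_1(y,\cdot)$ with $\rho=1/(1024d)$ and $\alpha=1/8$. We get $t_0=O(d^3\log d)$ such that $\|Q_1^{t_0}(y,\cdot)-U\|_{\rm TV}\le1/8$ for all $y\in B$.

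Next take $\rho=d^{-1}(32t_0)^{-2}$. By (7) and (8),

$$\sup_y\|Q_p(y,\cdot)-Q_1(y,\cdot)\|_{\rm TV}\le\frac1{16t_0}+\varepsilon\rho^{-d}\le\frac1{8t_0},$$

provided $n\ge Cd\log d$. Thus $Q_p^{t_0}(y,\cdot)$ is within $1/4$ of $U$ for every $y$. The Dobrushin coefficient of $Q_p^{t_0}$ is therefore at most $1/2$, which proves (b). ∎

### A.7. Proof of Theorem 3.6

(a) Since $\mathcal G$ is closed under subgraphs, there is a $D$ such that no member contains a path with more than $D$ vertices. A depth-first search forest then has depth at most $D$. Every edge joins a vertex to one of its ancestors. The variables of a factor form a clique, so they lie in one set $[v]$.

(b) Take an instance of subset sum with positive integers $a_1,\dots,a_d$ and target $t\le\sum_ja_j$. Put $W=1+\sum_ja_j$, $\eta=1/(4d)$, $\delta=2^{-d-2}$ and $z_0=0$. Define

$$w_j=\mathbf 1\{W(z_j-z_{j-1})\in(0,\eta)\cup(a_j,a_j+\eta)\}\quad(1\le j\le d),$$

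$$w_0=\delta+(1-\delta)\mathbf 1\{t<Wz_d<t+\tfrac12\}.$$

These are formulas of bounded height with values in $[0,1]$, and the interaction graph is a path. Each subset of $\{1,\dots,d\}$ corresponds to a region of the cube of volume $(\eta/W)^d$, and these regions are disjoint. On such a region, $w_0=1$ if the subset sums to $t$, and $w_0=\delta$ otherwise. If there are $N_t$ solutions, then

$$\int w=(\eta/W)^d\big(\tfrac14+(1-\delta)N_t\big).$$

All nodes are $O(W)$. Each argument of a singular node is affine with slope $\pm W$ in some variable, so its absolute value to the power $-1/2$ has integral at most $3$. Hence the inequalities in (B-$\beta$) hold with $\beta=1/2$ and polynomial $b$.

A value of $\int w$ with relative error $2^{-d-3}$ determines $N_t$, which is #P-hard to compute. If $N_t\ge1$, the regions of the solutions have probability at least $4/5$. Rounding the increments $W(z_j-z_{j-1})$ of an approximate sample then finds a verifiable solution with probability at least $4/5-1/4>1/2$. This would put subset sum in RP. ∎

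## Appendix B. Verification of (B-$\beta$) for multilevel models

*Proof of Corollary 4.1.* We combine non-centring [18] with a coordinatewise analogue of the contraction in [4]. For a real parameter put $\xi_v=(1-z_v)^{-M}-z_v^{-M}$. For a positive parameter put $\xi_v=(1-z_v)^{-M}-1>0$. Together with (4), this defines a triangular diffeomorphism $T_0$ from $(0,1)^d$ onto the parameter space. In both cases,

$$0<\frac{d\xi_v}{dz_v}\le M2^{M+2}(1+|\xi_v|)^{1+1/M}.$$

The unnormalised density $k_v$ of $\xi_v$ is either $e^{-\xi^2/2}$ or

$$\exp\Big(-\frac{\alpha+1}2\log(1+\xi^2/\alpha)\Big),\qquad1/M\le\alpha\le M.$$

Since $1+\xi^2/\alpha\ge(1+|\xi|)^2/(1+\alpha)$, we have $k_v(\xi_v)\,d\xi_v/dz_v\le2^c$ for an integer $c=O(M\log M)$.

Take as factors the functions $2^{-c}k_v(\xi_v)\,d\xi_v/dz_v$ and the likelihood terms. Write the Gaussian and Student-$t$ likelihood terms without their normalising constants. All factors then lie in $[0,1]$. They form a model on the original forest, of polynomial size and of height bounded in terms of $D$.

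On the set where every $|\xi_v|\le1$, all parameters and predictors are bounded by $M^{C(D)}$. Each $k_v$ and each likelihood factor is at least $2^{-\rm poly}$ there. Integrating over this set in the variables $\xi$ gives $\int w\ge2^{-\rm poly}$.

Finally, singular functions are applied only to $z_v$, to $1-z_v$, and to quantities that are at least $1$. Exponentials are applied only to non-positive quantities. Hence, for a polynomial $P\ge1$,

$$R(z)\le\max_v\,\min\{z_v,1-z_v\}^{-P}.$$

With $\beta=1/(2P)$ we obtain $\int R^\beta\le3d$. ∎
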